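\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,times}
\usepackage[hmargin=1in,height=8.5in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\oP}{\overline{\Pi}}
\allowdisplaybreaks[1]

\title{On the effect of dividend caps on bail-outs in spectrally negative Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the bail-out dividend problem for an integrable spectrally negative Markov additive process, the dividend rate is subject to a cap that depends on the regime. We ask whether lower caps reduce the capital injected under the optimal refraction-reflection strategy. Lowering caps never raises any optimal threshold, nor the discounted probability of a bail-out. It can nevertheless raise the expected discounted amount injected. For regime-switching Brownian motion without jumps, the maximum of this amount over initial states grows by a factor of at most $\beta/(\beta-\rho)$. Here $\beta$ is the unit cost of capital and $\rho$ is the largest discounted probability of leaving a regime. The factor is best possible for all $\beta>1$ and $\rho\in(0,1)$. With a single L\'evy regime and a given L\'evy measure, an increase is impossible for all values of the other parameters if and only if the tail of that measure is log-convex or zero. For claims of a fixed size the factor is unbounded.
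\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} dividend restriction, capital injection, regime switching, refraction-reflection strategy, comparative statics, log-convexity.}

\section{Introduction}
In the bail-out form of de Finetti's problem, shareholders collect dividends and must cover every deficit, at a cost $\beta>1$ per unit. Avram, Palmowski and Pistorius \cite{APP} solved the problem for spectrally negative L\'evy processes. P\'erez, Yamazaki and Yu \cite{PYY} added a cap on the dividend rate. Noba, P\'erez and Yu \cite{NPY} let the surplus dynamics, the discount rate and the cap $\delta(i)$ depend on the state $i$ of a finite Markov chain. They proved that it is optimal to pay at rate $\delta(i)$ above a threshold $b(i)$ and to inject capital at zero. Related optimality theorems have since been obtained for periodic dividends \cite{MMNP}, two-sided jumps \cite{MNPY} and general modulating processes \cite{N}.

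A cap that varies with the state of the economy is also a tool of supervisors, who restrict payouts so that firms will need less rescuing. We ask whether the tool works in the model of \cite{NPY}. \emph{If the caps are lowered and the firm re-optimizes, is less capital injected? If not, how much more can be injected?} With the thresholds held fixed, a lower cap can only help. But a firm that expects its cash to be trapped starts paying earlier, and the two effects compete.

The second effect is known. Federico, Modena and Regis \cite{FMR} find, in a model of a bank, that dividend taxes or bans in bad states promote payouts in good states and weaken the incentive to recapitalize. For diffusions with a minimum surplus for payouts, Lindensj\"o and Lindskog \cite{LL} show that the restriction can make owners abandon the firm, and Avanzi, Wong and Zhu \cite{AWZ} compare survival times. In the bail-out problem itself, the dependence of the solution on the cap is illustrated numerically in \cite{PYY}, and expected injections appear as a constraint in \cite{JMP}. We know of no earlier comparison of the optimal injections under different caps.

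We give three answers. For all models of \cite{NPY}, the direct effect wins as far as the first bail-out is concerned: its discounted probability does not rise. Any increase in the expected discounted amount injected is at most the largest fall in a threshold divided by $\beta-1$ (Theorem \ref{thm:general}).

Our main result concerns Brownian regimes with no jumps at switching times. Let $q_i$ be the rate of leaving regime $i$ and $r(i)$ its discount rate. The maximum over initial states of the expected discounted injections can rise, and the exact worst-case factor is
\[
\frac{\beta}{\beta-\rho},\qquad \rho=\max_i\frac{q_i}{q_i+r(i)}
\]
(Theorem \ref{thm:main}). The bound does not involve the drifts, the volatilities, the caps or the number of regimes. The number $\rho$ is the contraction constant of the iteration by which \cite{NPY}, following \cite{JP}, constructs the value function.

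Jumps can cause an increase even without switching. For one regime, the nonzero L\'evy measures that never allow it are exactly those with a log-convex tail (Theorem \ref{thm:levy}). This condition is familiar from Loeffen and Renaud \cite{LR}, where it ensures that barrier strategies are optimal in the problem without bail-outs. Here thresholds are optimal regardless, and the condition decides a different question.

The proof of the main result has two steps.
\begin{itemize}
\item[(i)] We bound from below the injections of any optimizing firm. Cash kept until the next switch is worth more than its face value only to the extent that it prevents later injections. An inequality between two Green functions turns this into an estimate that involves only the current regime.
\item[(ii)] We find an affine inequality between the injections under the two caps that passes through a regime switch, and conclude by contraction.
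\end{itemize}

Section \ref{sec:pre} recalls formulas for one L\'evy process. Section \ref{sec:model} sets up the problem and states the results. Section \ref{sec:levy} treats a single regime, and Section \ref{sec:main} treats Brownian regimes. The inequalities of Theorem \ref{thm:general}, which both sections use, are proved in Appendix \ref{sec:app}.

\section{Preliminaries on spectrally negative L\'evy processes}\label{sec:pre}
\subsection{The Laplace exponent}
Let $X$ be a spectrally negative L\'evy process with finite mean $m=\E_0[X(1)]$, Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\Pi$ on $(-\infty,0)$. For $x>0$ put $\oP(x)=\Pi(-\infty,-x)$ and $\iota(x)=\int_x^\infty\oP(y)\,dy$. The Laplace exponent is
\begin{equation}\label{eq:psi}
\psi(\theta)=m\theta+\frac{\sigma^2}{2}\theta^2+\theta^2\int_0^\infty e^{-\theta y}\iota(y)\,dy .
\end{equation}
The paths have bounded variation when $\sigma=0$ and $\iota(0+)<\infty$, and their drift is then $c=m+\iota(0+)$. Otherwise we put $c=\infty$. A \emph{cap} is a number $\delta\in(0,c)$. Given a cap and a level $b\ge0$, the refracted process of \cite{KL} solves
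\[
\Gamma(t)=X(t)-\delta\int_0^t1_{\{\Gamma(s)>b\}}\,ds .
\]
We write $\kappa$ for its first passage time below zero.

\subsection{Scale functions}
Fix a discount rate $r>0$. The scale functions $W$ and $\bW$ vanish on $(-\infty,0)$, are continuous and increasing on $[0,\infty)$, and have Laplace transforms $1/(\psi(\theta)-r)$ and $1/(\psi(\theta)-\delta\theta-r)$. Put $Z(x)=1+r\int_0^xW$ and $\overline Z(x)=\int_0^xZ$. Let $\varphi$ be the positive root of $\psi(\theta)-\delta\theta=r$, and define
\[
w(b)=\varphi\int_0^\infty e^{-\varphi y}W(b+y)\,dy,\qquad z(b)=\varphi\int_0^\infty e^{-\varphi y}Z(b+y)\,dy=Z(b)+\frac r\varphi w(b).
\]
Consider the strategy that pays at rate $\delta$ above $b$ and reflects the surplus at zero. Let $I_b(x)$ be its expected discounted injections, and let $v_b(x)$ be its expected discounted dividends minus $\beta I_b(x)$. Lemma 3.1 of \cite{PYY} gives $v_b$ for every $\beta>1$. Setting $x=0$ there, and separately reading off the coefficient of $\beta$, we get
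\begin{align}
rv_b(0)&=\beta m-\frac{\beta z(b)-1}{w(b)},\label{eq:v0}\\
I_b(x)&=\frac{z(b)}{rw(b)}\Big(Z(x)+r\delta\int_b^x\bW(x-y)W(y)\,dy\Big)-\overline Z(x)-\frac mr-\delta\int_b^x\bW(x-y)Z(y)\,dy.\label{eq:Ib}
\end{align}
Since $z'=rw$ and $w'=\varphi(w-W)>0$, the derivative of $v_b(0)$ in $b$ has the sign of
\begin{equation}\label{eq:sign}
\beta\Big(Z(b)-rW(b)\frac{w(b)}{w'(b)}\Big)-1=\beta\,\E_b[e^{-r\kappa}]-1 .
\end{equation}
The equality is \cite[Lemma 4.3]{PYY}. The right side, in which $b$ is both the starting point and the refraction level, is non-increasing in $b$. The optimal threshold is the first $b$ at which it is non-positive \cite[Theorem 5.1]{PYY}.

\begin{remark}\label{rem:mode}
Thus $b\mapsto v_b(0)$ is unimodal, with a mode at the optimal threshold. Suppose that along a sequence of models these functions converge on $(0,\infty)$, after subtracting constants, to a function that increases strictly up to $b_0\ge0$ and decreases strictly afterwards. Then the optimal thresholds converge to $b_0$.
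\end{remark}

\section{Dividend caps and bail-outs with regime switching}\label{sec:model}
\subsection{The model}
We use the setting of \cite{NPY}. Let $H$ be a Markov chain on a finite set $E$ with generator $(q_{ij})$. While $H=i$, the process $X$ evolves as a L\'evy process $X^i$ of the kind in Section \ref{sec:pre}, with L\'evy measure $\Pi_i$. At a switch from $i$ to $j$ it jumps by an independent copy of an integrable variable $J_{ij}\le0$. The discount rates are $r(i)>0$, and
\[
\Lambda(t)=\int_0^tr(H(s))\,ds,\qquad q_i=\sum_{j\ne i}q_{ij},\qquad \alpha_i=q_i+r(i),\qquad \rho_i=\frac{q_i}{\alpha_i},\qquad\rho=\max_i\rho_i .
\]
Let $\delta(i)$ be a cap for $X^i$. A strategy consists of adapted dividends $L(t)=\int_0^t\ell(s)\,ds$ with $0\le\ell\le\delta(H)$, and adapted, non-decreasing, right-continuous injections $R$. It is admissible if $U=X-L+R\ge0$ and the expected discounted injections are finite. The value $V(x,i)$ is the supremum of $\E_{(x,i)}\int_{[0,\infty)}e^{-\Lambda}(dL-\beta\,dR)$ over admissible strategies.

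For a function $f$ on $\R\times E$ we write
\[
\|f\|=\max_i\sup_{x\ge0}|f(x,i)|,\qquad \tilde f(x,i)=\sum_{j\ne i}\frac{q_{ij}}{q_i}\E[f(x+J_{ij},j)],
\]
with $\tilde f(\cdot,i)=0$ if $q_i=0$.

\subsection{The optimal strategy}
Extend $V$ by $V(x,i)=V(0,i)+\beta x$ for $x<0$, and let $u$ be its right derivative in $x$. We take the following facts from \cite[Theorem 3.1, Lemmas 4.2, 4.3 and 4.5, and Section 5]{NPY}, where the final payoff is $\tilde V(\cdot,i)$. For $q_i=0$ they are in \cite{PYY}.

The function $V(\cdot,i)$ is concave, non-decreasing, and bounded on $[0,\infty)$. There are thresholds $b(i)\in[0,\infty)$ for which it is optimal to take $\ell=\delta(H)1_{\{U>b(H)\}}$ and to reflect $U$ at zero. If $b(i)>0$, then $u(b(i),i)=1$. If $b(i)=0$, then $u(0,i)\le1$ and $X^i$ has bounded variation. Finally,
\begin{equation}\label{eq:u}
u(x,i)=\beta\,\E^i_x[e^{-\alpha_i\kappa}]+q_i\,\E^i_x\int_0^\kappa e^{-\alpha_it}\tilde u(\Gamma(t),i)\,dt,\qquad x\ge0,
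\end{equation}
where $\Gamma$ is $X^i$ refracted at $b(i)$ with rate $\delta(i)$.

For this optimal strategy, let $\kappa$ also denote the time of the first injection, and define
\[
P(x,i)=\E_{(x,i)}[e^{-\Lambda(\kappa)}],\qquad I(x,i)=\E_{(x,i)}\int_{[0,\infty)}e^{-\Lambda(t)}\,dR(t).
\]
These are the discounted probability of a bail-out and the expected discounted amount injected. For $x<0$ we set $P(x,i)=1$ and $I(x,i)=I(0,i)-x$. Conditioning on the first switch shows that $\beta P$ solves \eqref{eq:u}. Hence $\|u-\beta P\|\le\rho\|u-\beta P\|$, and so
\begin{equation}\label{eq:uP}
u=\beta P .
\end{equation}
For one regime this identity is in \cite{PYY}; related characterizations of barriers appear in \cite{N}.

\subsection{Main results}
We compare two families of caps with $\delta(i)\le\hat\delta(i)$ for all $i$. A hat always marks a quantity for the \emph{looser} caps $\hat\delta$.

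\begin{theorem}\label{thm:general}
In the model above, $b\le\hat b$ and $P\le\hat P$. Moreover,
\begin{equation}\label{eq:add}
I(x,i)-\hat I(x,i)\le\frac{1}{\beta-1}\max_{j\in E}\big(\hat b(j)-b(j)\big),\qquad x\ge0,\ i\in E .
\end{equation}
For no $\beta>1$ can $1/(\beta-1)$ be replaced by a smaller constant valid for all models.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that every $X^i$ is a Brownian motion with drift and positive variance, and that all $J_{ij}=0$. Then
\begin{equation}\label{eq:point}
I(x,i)\le\frac{(\beta-1)\hat I(x,i)+\|\hat I\|}{\beta-\rho},\qquad x\ge0,\ i\in E,
\end{equation}
and in particular
\[
\|I\|\le\frac{\beta}{\beta-\rho}\,\|\hat I\| .
\]
For every $\beta>1$ and $\rho\in(0,1)$, the supremum of $\|I\|/\|\hat I\|$ over such models equals $\beta/(\beta-\rho)$. It is approached with two regimes, one of them absorbing, by lowering only the cap of the absorbing regime.
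\end{theorem}

\begin{theorem}\label{thm:levy}
Suppose that there is one regime. Fix $r>0$, $\sigma\ge0$ and a L\'evy measure $\Pi$ with $\iota(1)<\infty$.
\begin{itemize}
\item[(i)] If $\Pi=0$, or if $\oP$ is positive and log-convex on $(0,\infty)$, then $I\le\hat I$ for all $m$, all $\beta>1$ and all caps $\delta\le\hat\delta$.
\item[(ii)] In every other case there are $m$, $\beta>1$ and caps $\delta<\hat\delta$ with $I(0)>\hat I(0)$.
\item[(iii)] If $\sigma=0$, $\Pi$ is the unit mass at $-1$ and $\beta>1+r$, then $\|I\|/\|\hat I\|$ is unbounded as $m$ and the caps vary.
\end{itemize}
\end{theorem}

\begin{remark}
By part (iii), Theorem \ref{thm:main} does not extend to arbitrary jumps, even for $\rho=0$. We do not determine the worst factor for several regimes with log-convex jump tails. For those models we prove only Theorem \ref{thm:general}.
\end{remark}

\section{Bail-outs in a single L\'evy regime}\label{sec:levy}
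\subsection{Log-convex tails}
We begin with compound Poisson claims. The tool is a renewal equation with kernel $r+\oP$, a device also used in \cite{LR}.

\begin{lemma}\label{lem:unimodal}
Let $\sigma=0$, let $\Pi$ be finite, and let $\oP$ be positive and log-convex. There is $k\ge0$ such that $F=\hat I-k\hat P$ is non-decreasing on $[0,\hat b]$ and non-increasing on $[\hat b,\infty)$.
\end{lemma}

\begin{proof}
The function $\hat P$ is non-increasing by \eqref{eq:uP}. So is $\hat I$, because the surplus is monotone in its initial value (Lemma \ref{lem:path}) and each injection is the deficit left by a claim.

Let $f$ be a linear combination of $\hat I$ and $\hat P$. It is bounded on $[0,\infty)$. Conditioning on the first claim shows that it is continuous there and $C^1$ away from $\hat b$, with
\[
\hat c(x)f'(x)=\cD f(x):=rf(x)+\int\big(f(x)-f(x+y)\big)\Pi(dy),\qquad \hat c(x)=c-\hat\delta1_{\{x>\hat b\}}>0 .
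\]
The function $\cD f$ is continuous on $[0,\infty)$. By Fubini's theorem, for $x\ge x_0\ge0$,
\begin{equation}\label{eq:volterra}
\begin{split}
\cD f(x)&=\zeta_{x_0}(x)+\int_{x_0}^x\frac{r+\oP(x-y)}{\hat c(y)}\,\cD f(y)\,dy,\\
\zeta_{x_0}(x)&:=rf(x_0)+\int_{(-\infty,x_0]}\oP(x-y)\,df(y),
\end{split}
\end{equation}
where $df$ includes the jump of $f$ at zero. The kernel is positive, which has the following consequence.

\smallskip\noindent
$(*)$ \emph{If $\zeta_{x_0}$ is non-negative and non-decreasing on $[x_0,\infty)$, then $\zeta_{x_0}$ and $\cD f$ vanish there.}
\smallskip

\noindent Indeed, iterating \eqref{eq:volterra} gives $\cD f\ge\zeta_{x_0}$, so a positive value of $\zeta_{x_0}$ would make $f$ unbounded.

For $f=\hat P$, each $\zeta_{x_0}$ is non-decreasing with limit $r\hat P(x_0)>0$. By $(*)$, $\cD\hat P(x_0)=\zeta_{x_0}(x_0)<0$. We may therefore set $k=\cD\hat I(\hat b)/\cD\hat P(\hat b)\ge0$, so that $\cD F(\hat b)=0$.

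Now take $f=F$, and let $x_0\le\hat b$ be the first point of $[0,\infty)$ where $\cD F\le0$. On $(-\infty,0)$ we have $dF=-dy$. On $[0,x_0]$ we have $dF\ge0$, the atom at zero being $k(1-\hat P(0))$. For $x>x_0$, with right derivatives,
\[
\zeta_{x_0}'(x)=\oP(x)\bigg(1-\int_{[0,x_0]}\frac{-\oP'(x-y)}{\oP(x-y)}\cdot\frac{\oP(x-y)}{\oP(x)}\,dF(y)\bigg).
\]
By log-convexity both fractions are non-increasing in $x$. Hence there is $x^*\in[x_0,\infty]$ such that $\zeta_{x_0}$ decreases strictly up to $x^*$ and is non-decreasing afterwards. Also $\zeta_{x_0}(x_0)\le0$.

If $\zeta_{x_0}(x_0)=0$ and $x^*=x_0$, then $F$ is constant on $[x_0,\infty)$ by $(*)$, and we are done. Otherwise $\zeta_{x_0}$, and hence $\cD F$, is negative just to the right of $x_0$. Suppose that $\cD F$ has a first zero $x_1>x_0$. For $x\ge x_1$,
\[
\zeta_{x_1}(x)=\zeta_{x_0}(x)+\int_{x_0}^{x_1}\big(r+\oP(x-y)\big)F'(y)\,dy .
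\]
The integral is negative and strictly increasing in $x$. Since $\zeta_{x_1}(x_1)=0$, we get $\zeta_{x_0}(x_1)>0$, so $x_1>x^*$. Then $\zeta_{x_1}$ increases strictly from zero, contradicting $(*)$. Thus $\cD F<0$ on $(x_0,\infty)$, which forces $x_0=\hat b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}(i)]
First assume the hypotheses of Lemma \ref{lem:unimodal}. Let $\Gamma$ be refracted at $b$ with rate $\delta$, and let $\mathcal A$ be its generator. Since $b\le\hat b$ and $\delta\le\hat\delta$, the lemma gives
\[
(\mathcal A-r)F(x)=\big(\hat\delta1_{\{x>\hat b\}}-\delta1_{\{x>b\}}\big)F'(x)\le0,\qquad x>0,\ x\ne\hat b .
\]
By Dynkin's formula, $\E_x[e^{-r\kappa}F(\Gamma(\kappa))]\le F(x)$. Together with $P\le\hat P$, this yields
\[
\E_x[e^{-r\kappa}\hat I(\Gamma(\kappa))]\le\hat I(x)-k\big(\hat P(x)-P(x)\big)\le\hat I(x).
\]
On the other hand, $I(x)=\E_x[e^{-r\kappa}I(\Gamma(\kappa))]$, and $I-\hat I$ is constant on $(-\infty,0]$. Therefore
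\[
I(x)-\hat I(x)\le P(x)\big(I(0)-\hat I(0)\big).
\]
As $P(0)<1$, we get $I(0)\le\hat I(0)$ and then $I\le\hat I$.

In the general case we may exclude $\sigma=0$, $\Pi=0$, where nothing is injected. Let $X_n$ be the compound Poisson model with mean $m$ and tail
\[
\oP_n(x)=\oP(x+1/n)+\tfrac12\sigma^2n^2e^{-nx}.
\]
This tail is log-convex, since sums of log-convex functions are log-convex. The drifts of $X_n$ tend to $c$, so $\delta$ and $\hat\delta$ are caps for large $n$. By \eqref{eq:psi}, $\psi_n\to\psi$.

Fix either cap. Then $\varphi_n\to\varphi$. By the continuity theorem for Laplace transforms, $W_n\to W$ and $\bW_n\to\bW$ on $(0,\infty)$, boundedly on bounded sets. Since $\int_0^\infty e^{-\varphi_ny}W_n(y)\,dy=1/(\delta\varphi_n)$ converges too, $w_n\to w$ and $z_n\to z$ locally uniformly on $[0,\infty)$.

For the limit process, \eqref{eq:sign} is strictly decreasing in $b$. Indeed, either the paths are continuous or $\Pi$ has full support, so the passage times below two different levels differ with positive probability. By \eqref{eq:v0} and Remark \ref{rem:mode} the optimal thresholds converge. By \eqref{eq:Ib} so do the injections, and the inequality $I_n\le\hat I_n$ passes to the limit.
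\end{proof}

\subsection{Other tails}
Let $e_1,e_2$ be independent standard exponential variables. For $b,s>0$ put
\[
A_0(b,s)=\E[\iota(b+se_1)],\qquad A_1(b,s)=\E[\oP(b+se_1)],\qquad A_2(b,s)=\E[\oP(b+se_1+se_2)].
\]
Assume $\Pi\ne0$, and let $(0,x_\Pi)$ be the interval on which $\oP>0$. On it, $A_1(\cdot,s)$ is continuous and strictly decreasing.

Fix a process $X$ with the given $\sigma$ and $\Pi$, and consider $X_n(t)=X(t)+nt$ with
\[
\delta_n(s)=n+s\big(\psi(1/s)-r\big).
\]
For large $n$ this is a cap for $X_n$, and the corresponding root is $\varphi=1/s$. By convexity of $\psi$, $\delta_n(s)$ is strictly decreasing in $s$.

\begin{lemma}\label{lem:limit}
Suppose that $b,s>0$ and $(\beta-1)A_1(b,s)=r$. Then the optimal injections for $X_n$ with cap $\delta_n(s)$ satisfy $rI_n(0)\to A_0(b,s)$.
\end{lemma}

\begin{proof}
Put $m_n=m+n$. By \eqref{eq:psi}, the Laplace transform of $Z_n-m_nW_n$ is
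\[
\frac{\psi_n(\theta)/\theta-m_n}{\psi_n(\theta)-r}=\Big(\frac{\sigma^2}2+\int_0^\infty e^{-\theta y}\iota(y)\,dy\Big)\frac{\theta}{\psi_n(\theta)-r}.
\]
Both factors are transforms of positive measures, so $Z_n-m_nW_n\ge0$. For every $\theta>0$ we have $n\theta/(\psi_n(\theta)-r)\to1$. Apply the continuity theorem to $nW_n$, $n(Z_n-1)$ and $n(Z_n-m_nW_n)$, each multiplied by $e^{-y/s}$. Locally uniformly in $y>0$, it gives
\[
nw_n(y)\to1,\qquad n(z_n(y)-1)\to r(y+s),\qquad n\big(z_n(y)-m_nw_n(y)\big)\to A_0(y,s).
\]
By \eqref{eq:v0}, the value of the threshold $y$ in the $n$th model satisfies
\[
rv_y(0)-m_n=-\frac{(\beta-1)(z_n(y)-m_nw_n(y))+z_n(y)-1}{w_n(y)}\to-(\beta-1)A_0(y,s)-r(y+s).
\]
The limit has derivative $(\beta-1)A_1(y,s)-r$, so the optimal thresholds $b_n$ tend to $b$ by Remark \ref{rem:mode}. Finally, \eqref{eq:Ib} gives $rI_n(0)=z_n(b_n)/w_n(b_n)-m_n\to A_0(b,s)$.
\end{proof}

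\begin{proof}[Proof of Theorem \ref{thm:levy}(ii) and (iii)]
(ii) There is $s>0$ such that $A_2(\cdot,s)$ is not log-convex on $(0,x_\Pi)$. Otherwise we would have $x_\Pi=\infty$, since a convex function cannot tend to $-\infty$ at a finite point, and $\oP=\lim_{s\downarrow0}A_2(\cdot,s)$ would be log-convex.

At continuity points $b$ of $\oP$ the three functions are differentiable in $(b,s)$, and
\[
\partial_bA_0=-A_1,\qquad\partial_sA_0=-A_2,\qquad\partial_bA_1=\frac{A_1-\oP(b)}s,\qquad\partial_sA_1=\partial_bA_2=\frac{A_2-A_1}s .
\]
The function $A_1/A_2=1-s\,\partial_b\log A_2$ is locally Lipschitz in $b$, and for our $s$ it fails to be non-increasing. So there is a continuity point $b\in(0,x_\Pi)$ of $\oP$ with $\partial_b(A_1/A_2)>0$. There $\partial_bA_1<0$. Along the level curve of $A_1$ through $(b,s)$ we have, at that point,
\[
\frac{dA_0}{ds}=-A_2+A_1\frac{\partial_bA_2}{\partial_bA_1}=\frac{A_2^2\,\partial_b(A_1/A_2)}{|\partial_bA_1|}>0 .
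\]
Hence there are $\hat s<s$ and $\hat b>0$ with $A_1(\hat b,\hat s)=A_1(b,s)$ and $A_0(\hat b,\hat s)<A_0(b,s)$. Take $\beta=1+r/A_1(b,s)$ and the caps $\delta_n(s)<\delta_n(\hat s)$. Lemma \ref{lem:limit} gives $I(0)>\hat I(0)$ for large $n$.

(iii) Put $p=r/(\beta-1)\in(0,1)$ and $l=-\log(1-p)>p$. For $s<1/l$, the equation $A_1(b,s)=p$ has the solution $b=1-sl>0$, and $A_0(b,s)=s(l-p)$. With the caps $\delta_n(s)<\delta_n(\hat s)$ we get $I(0)/\hat I(0)\to s/\hat s$, which can be arbitrarily large. Both functions are non-increasing, as in Lemma \ref{lem:unimodal}, so their norms are attained at zero.
\end{proof}

\section{Bail-outs with Brownian regimes}\label{sec:main}
In this section $X^i$ is a Brownian motion with drift $\mu_i$ and variance $\sigma_i^2>0$, and $J_{ij}=0$. All thresholds are then positive. The surplus is zero at time $\kappa$, so
\begin{equation}\label{eq:IP}
I(x,i)=\E_{(x,i)}\big[e^{-\Lambda(\kappa)}I(0,H(\kappa))\big].
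\end{equation}
Thus $\|I\|=\max_iI(0,i)<\infty$. By \eqref{eq:uP},
\begin{equation}\label{eq:above}
I(x,i)\le\|I\|/\beta\qquad\text{for }x\ge b(i).
\end{equation}

\subsection{A lower bound from the first regime}
Fix $i\in E$ and $x\in(0,b(i)]$, and drop the index from $\mu,\sigma,\alpha,q$. Let $U^0=X^i+R^0$ be $X^i$ reflected at zero, and let $\tau$ be its hitting time of $x$. For $y\in[0,x]$ put
\[
a(y)=\E_y[e^{-\alpha\tau}],\qquad S(y)=\E_y\int_0^\tau e^{-\alpha t}\,dR^0(t).
\]
These functions do not depend on the caps. No dividends are paid below $x$, so
\begin{equation}\label{eq:step}
I(y,i)=S(y)+a(y)I(x,i)+q\,\E_y\int_0^\tau e^{-\alpha t}\tilde I(U^0(t),i)\,dt .
\end{equation}

\begin{proposition}\label{prop:key}
Put $\beta_*=(\beta-\rho)/(1-\rho)$. For $0<x\le b(i)$,
\[
\big(\beta_*-a(0)\big)\,I(x,i)\ge S(0).
\]
\end{proposition}

We need two lemmas. The first says that a marginal value above one is always matched by future injections.

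\begin{lemma}\label{lem:net}
For $y\ge0$ and $j\in E$, we have $(\beta-1)I(y,j)\ge\int_y^\infty(u(\xi,j)-1)^+d\xi$.
\end{lemma}

\begin{proof}
We may assume $y<b(j)$. Run the optimal strategy from $y$ and from $b(j)$, with the same $H$ and the same increments of $X$. By Lemma \ref{lem:path} the second surplus stays above the first. Since $L-R=X-U$, the second net payout exceeds the first by at most $b(j)-y$ at all times. Now
\[
V+(\beta-1)I=\E\int e^{-\Lambda}\,d(L-R)=\E\int_0^\infty r(H(t))e^{-\Lambda(t)}\big(L(t)-R(t)\big)\,dt .
\]
Therefore $V(b(j),j)-V(y,j)-(b(j)-y)\le(\beta-1)\big(I(y,j)-I(b(j),j)\big)$. The left side is the integral in the statement.
\end{proof}

Let $\Gamma$ be as in \eqref{eq:u}, and put $p(y)=\E_y[e^{-\alpha\kappa}]$. Define Green densities $g$ and $n$ by
\[
\E_x\int_0^\kappa e^{-\alpha t}f(\Gamma(t))\,dt=\int_0^\infty fg,\qquad \E_0\int_0^\tau e^{-\alpha t}f(U^0(t))\,dt=\int_0^\infty fn .
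\]

\begin{lemma}\label{lem:green}
For all $y\ge0$, we have $N(y):=\int_0^y\big(g+p(x)n\big)\ge S(0)g(y)$.
\end{lemma}

\begin{proof}
Put $\vartheta=2\mu/\sigma^2$ and consider the equation
\begin{equation}\label{eq:ode}
\tfrac12\sigma^2f''+\mu f'=\alpha f,\qquad\text{that is,}\qquad\tfrac12\sigma^2(e^{\vartheta y}f')'=\alpha e^{\vartheta y}f .
\end{equation}
The function $S$ solves it with $S'(0)=-1$ and $S(x)=0$. The $\alpha$-scale function $W$ of $X^i$ solves it with $W(0)=0$ and $W'(0)=2/\sigma^2$. The formula for the Green function of a diffusion \cite[Chapter II]{BS} gives
\begin{align*}
g(y)&=p(x)e^{\vartheta y}W(y),& n(y)&=2\sigma^{-2}e^{\vartheta y}S(y),&&y\le x,\\
g(y)&=W(x)p(y)e^{\vartheta y-2\delta(i)(y-b(i))^+/\sigma^2},& n(y)&=0,&&y\ge x .
\end{align*}
For $y\le x$, integrating \eqref{eq:ode} yields
\[
\alpha N(y)=p(x)e^{\vartheta y}\big(\tfrac12\sigma^2W'(y)+S'(y)\big).
\]
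The function in parentheses solves \eqref{eq:ode} and vanishes at zero. Its derivative there is $-\mu W'(0)+2\sigma^{-2}(\alpha S(0)+\mu)=2\sigma^{-2}\alpha S(0)$. It therefore equals $\alpha S(0)W$, and $N=S(0)g$ on $[0,x]$.

By \eqref{eq:ode}, $e^{\vartheta y}S'(y)$ is non-decreasing on $[0,x]$. Hence $S(0)\le\int_0^xe^{-\vartheta y}dy$, and so $\vartheta S(0)\le1$. For $y>x$ we have $g'\le\vartheta g$ almost everywhere, because $p$ decreases. Thus $(N-S(0)g)'\ge(1-\vartheta S(0))g\ge0$ on $(x,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $p=p(x)$, $a=a(0)$ and $S=S(0)$. Put
\[
h=\frac{(\tilde u(\cdot,i)-1)^+}{\beta-1},\qquad Y=q\int_0^\infty hg\ge0 .
\]
We have $u(x,i)\ge1$ and $q\int g=\rho_i(1-p)\le\rho(1-p)$. So \eqref{eq:u} gives $1\le\beta p+\rho(1-p)+(\beta-1)Y$, which is the same as
\begin{equation}\label{eq:pY}
1\le\beta_*p+(\beta_*-1)Y .
\end{equation}
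The strong Markov property at $\kappa$ and equation \eqref{eq:step} give
\[
I(x,i)=pI(0,i)+q\int\tilde I(\cdot,i)g,\qquad I(0,i)=S+aI(x,i)+q\int\tilde I(\cdot,i)n .
\]
By Lemma \ref{lem:net} and convexity of the positive part, $\tilde I(y,i)\ge\int_y^\infty h$. Eliminating $I(0,i)$ and using Fubini's theorem and Lemma \ref{lem:green}, we obtain
\[
(1-pa)I(x,i)\ge pS+q\int hN\ge S(p+Y).
\]
Since $a\le1$, \eqref{eq:pY} implies $(\beta_*-a)(p+Y)\ge1-pa>0$. The claim follows.
\end{proof}

\subsection{Proof of the bounds in Theorem \ref{thm:main}}
Put
\[
\lambda=\frac{\beta-1}{\beta-\rho}=1-\frac1{\beta_*},\qquad K=\max\Big(\frac{\|I\|}\beta,\frac{\|\hat I\|}{\beta-\rho}\Big),\qquad F=I-\lambda\hat I-K .
\]
We show that $\|F^+\|=0$. By \eqref{eq:above}, $F(y,i)\le0$ for $y\ge b(i)$.

Fix $i$ and take $x=b(i)$ in the definitions of $a$ and $S$. Since $x\le\hat b(i)$ by Theorem \ref{thm:general}, equation \eqref{eq:step} holds for both $I$ and $\hat I$. We have $I(x,i)\le K$ and $q_i\E_y\int_0^\tau e^{-\alpha_it}dt\le\rho(1-a(y))$. Hence, for $y\le x$,
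\[
F(y,i)\le(1-\lambda)S(y)+a(y)\big(K-\lambda\hat I(x,i)\big)+\rho(1-a(y))\big(K+\|F^+\|\big)-K .
\]
As $(1-\rho)K\ge\|\hat I\|/\beta_*$, this gives $F(y,i)\le\rho\|F^+\|-\Psi(y)/\beta_*$, where
\[
\Psi(y)=(\beta_*-1)a(y)\hat I(x,i)+(1-a(y))\|\hat I\|-S(y).
\]

We claim that $\Psi\ge0$. By \eqref{eq:step}, $\|\hat I\|\ge S(0)+a(0)\hat I(x,i)$. Proposition \ref{prop:key}, applied to the caps $\hat\delta$, then gives
\[
\Psi(0)\ge a(0)\Big[\big(\beta_*-a(0)\big)\hat I(x,i)-S(0)\Big]\ge0 .
\]
Let $p_0$ and $p_1$ be the $\alpha_i$-discounted probabilities that $X^i$, started at $y$, leaves $(0,x)$ at $0$ and at $x$. Then $S(y)=p_0S(0)$ and $a(y)=p_1+p_0a(0)$, so
\[
\Psi(y)=p_0\Psi(0)+p_1(\beta_*-1)\hat I(x,i)+(1-p_0-p_1)\|\hat I\|\ge0 .
\]

Thus $\|F^+\|\le\rho\|F^+\|$, which means that $I\le\lambda\hat I+K$. If $K=\|I\|/\beta$, taking norms gives $(\beta-1)K\le\lambda\|\hat I\|$, that is, $K\le\|\hat I\|/(\beta-\rho)$. So $K=\|\hat I\|/(\beta-\rho)$ in all cases. This proves \eqref{eq:point}. \qed

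\subsection{Sharpness in Theorems \ref{thm:general} and \ref{thm:main}}\label{sec:sharp}
In the example, a risky regime is followed by an almost riskless one, in which the lower cap almost bans dividends. Fix $\beta>1$ and $\rho\in(0,1)$. For small $\alpha,\varepsilon>0$ and a standard Brownian motion $B$, take
\begin{align*}
X^1(t)&=t+\sqrt2B(t),& q_{12}&=\rho\alpha,& r(1)&=(1-\rho)\alpha,&\delta(1)&=\hat\delta(1)=2,\\
X^2(t)&=\varepsilon B(t),& q_{21}&=0,& r(2)&=1,&\delta(2)&=\varepsilon,\quad\hat\delta(2)=1/\varepsilon .
\end{align*}
We let $\varepsilon\to0$ first and $\alpha\to0$ afterwards.

\emph{Regime 2.} For either cap $d$, the function $u(\cdot,2)$ solves $\frac12\varepsilon^2u''=u$ below the threshold. At the threshold $u=1$ and $u'\le0$, so $\beta=u(0,2)\ge\cosh(\sqrt2\,b(2)/\varepsilon)$. Both thresholds are therefore $O(\varepsilon)$. Above the threshold, $u(y,2)=e^{-\eta(y-b(2))}$, where $\eta>0$ solves $\frac12\varepsilon^2\eta^2+d\eta=1$. It follows that $u(y,2)\to0$ and $\hat u(y,2)\to1$ for every $y>0$.

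Without dividends, the expected discounted injections from zero are $\varepsilon/\sqrt2$. So \eqref{eq:IP} and \eqref{eq:step} give $I(0,2)\le\varepsilon/\sqrt2+I(0,2)/\beta$. Thus $I(\cdot,2)$, and likewise $\hat I(\cdot,2)$, is uniformly $O(\varepsilon)$.

\emph{Regime 1.} Let $\Phi>0$ solve $\Phi^2+\Phi=\alpha$. With threshold $b$ we have $\E_y[e^{-\alpha\kappa}]=f_b(y)/f_b(0)$, where
\[
f_b(y)=\frac{e^{\Phi(y-b)}+2\Phi e^{-(1+\Phi)(y-b)}}{1+2\Phi}\quad(y\le b),\qquad f_b(y)=e^{-\Phi(y-b)}\quad(y\ge b).
\]
The function $G(b)=f_b(0)$ increases strictly from $1$ to $\infty$. The expected discounted injections before the switch are
\begin{equation}\label{eq:own}
\frac{f_b(y)}{|f_b'(0)|}=\frac{f_b(y)}{(1+\Phi)G(b)-e^{-\Phi b}} .
\end{equation}

The two thresholds of regime 1 stay bounded as $\varepsilon\to0$. Indeed, once $\hat b(2)<1$, stopping \eqref{eq:u} at the level $1$ shows that a threshold $b>1$ satisfies $1\le\rho+\beta/G(b-1)$. We may thus pass to the limit in \eqref{eq:u} at the threshold, by dominated convergence along subsequences. The limits $b$ and $\hat b$ of the two thresholds satisfy
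\[
1=\frac\beta{G(b)},\qquad 1=\frac\beta{G(\hat b)}+\rho\Big(1-\frac1{G(\hat b)}\Big).
\]
Hence $G(b)=\beta$ and $G(\hat b)=\beta_*$.

Now let $\alpha\to0$, so that $\Phi\to0$. The formula for $G$ gives $\hat b=O(\log(1/\Phi))$. Therefore $\Phi\hat b\to0$, $2\Phi e^{b}\to\beta-1$ and $2\Phi e^{\hat b}\to\beta_*-1$. By \eqref{eq:own},
\[
\|I\|\to\frac\beta{\beta-1},\qquad\|\hat I\|\to\frac{\beta_*}{\beta_*-1}=\frac{\beta-\rho}{\beta-1},\qquad\hat b-b\to\log\frac1{1-\rho},
\]
and both norms are attained at $(0,1)$. Their ratio tends to $\beta/(\beta-\rho)$, which completes the proof of Theorem \ref{thm:main}.

At $(0,1)$, the ratio of the two sides of \eqref{eq:add} tends to $\rho/\log(1/(1-\rho))$. This tends to $1$ as $\rho\to0$, which proves the last assertion of Theorem \ref{thm:general}. \qed

\begin{remark}
In the same example, \eqref{eq:own} gives $I(\hat b,1)/\hat I(\hat b,1)\to1/(1-\rho)$. So at an individual initial state the ratio has no bound that depends on $\beta$ alone, even for two Brownian regimes.
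\end{remark}

\appendix
\section{Proof of the general comparison}\label{sec:app}
\subsection{Technical lemmas}
We return to the general model of Section \ref{sec:model}.

\begin{lemma}\label{lem:path}
Let $U^1,U^2$ be the surplus processes of two refraction-reflection strategies with dividend rates $\ell^1,\ell^2$, driven by the same $H$ and the same increments of $X$. Let $D\ge0$. Suppose that $U^2(0)-U^1(0)\le D$, and that $\ell^1\le\ell^2$ whenever $U^2-U^1>D$. Then $U^2-U^1\le D$ at all times. In particular, for fixed caps and thresholds the surplus is monotone in its initial value.
\end{lemma}

\begin{proof}
Put $G=U^2-U^1$. Suppose that $G(t)>D$, and let $t_0=\sup\{s\le t:G(s)\le D\}$. On $(t_0,t]$ we have $\ell^1\le\ell^2$, and $U^2>0$ receives no injections, so $G$ does not increase. Hence $G(t_0)>D$, which forces $t_0>0$ and $G(t_0-)\le D$. But a jump $\xi$ of $X$ sends each surplus $y$ to $(y+\xi)^+$, and this cannot increase $G^+$. This is a contradiction.
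\end{proof}

\begin{lemma}\label{lem:flat}
We have $b(i)=\inf\{x\ge0:u(x,i)\le1\}$.
\end{lemma}

\begin{proof}
It suffices to show that $u(\cdot,i)$ cannot equal $1$ on an interval $[x_0,x_3]$ with $0\le x_0<x_3$. Suppose that it does. For $y>x_0$ put
\[
\chi(y)=\int\big(u(y+\xi,i)-1\big)^+\Pi_i(d\xi)+q_i\tilde u(y,i)-\alpha_i .
\]
This function is finite and non-increasing. It tends to $-\alpha_i$ at infinity, since $V$ is bounded above.

Take $x_0<x_1<x<x_2<x_3$. Let $\tau$ be the exit time of $\Gamma$ from $[x_1,x_2]$ or from $[x_1,\infty)$. In both cases $u(\Gamma(\tau),i)\ge1$ on $\{\tau<\infty\}$, with strict inequality only after a jump below $x_0$. The strong Markov property in \eqref{eq:u} and the compensation formula give
\[
0=u(x,i)-1=\E^i_x\int_0^\tau e^{-\alpha_it}\chi(\Gamma(t))\,dt .
\]
The first choice of $\tau$ shows that $\chi(x_2)\le0$. As $x_2$ is arbitrary, $\chi\le0$ on $(x_0,\infty)$. With the second choice the expectation is then strictly negative, because $\Gamma$ reaches arbitrarily high levels before $\tau$ with positive probability. This is a contradiction.
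\end{proof}

\subsection{Proof of the inequalities in Theorem \ref{thm:general}}
\emph{Step 1: thresholds and the first bail-out.} We show that the value has increasing differences in the capital and the caps, in the sense of Topkis \cite{T}.

Fix $i$ and $0\le x<y$. Let $(L,R)$ be any strategy admissible for $\delta$ from $y$, and let $(\hat L,\hat R)$ be any strategy admissible for $\hat\delta$ from $x$. Drive both by the same $H$ and the same increments of $X$, and call the surpluses $U$ and $\hat U$. Put
\[
M(t)=\int_0^t(\ell-\hat\ell)^+ds+\hat R(t),\qquad T=\inf\{t:M(t)\ge y-x\},\qquad G=(y-x-M)^+,
\]
and
\[
M_1(t)=\int_0^{t\wedge T}(\ell-\hat\ell)^+ds,\qquad M_2=y-x-G-M_1 .
\]
The process $M_2$ equals $\hat R$ before $T$, and from $T$ on it is a constant in $[\hat R(T-),\hat R(T)]$. So $M_2$ and $\hat R-M_2$ are non-decreasing.

The strategy $(\hat L+M_1,\hat R-M_2)$, started from $y$, has surplus $\hat U+G\ge0$. Its dividend rate is at most $\ell\vee\hat\ell\le\hat\delta(H)$. The strategy $(L-M_1,R+M_2)$, started from $x$, has dividend rate in $[0,\ell]$ and surplus $U-G$. This surplus is non-negative, since $U-\hat U\ge y-x-M$.

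The new strategies are thus admissible for $\hat\delta$ and $\delta$, respectively, and their total payoff equals that of the original pair. Taking suprema,
\[
V(y,i)+\hat V(x,i)\le V(x,i)+\hat V(y,i).
\]
Hence $u\le\hat u$. Now \eqref{eq:uP} gives $P\le\hat P$, and Lemma \ref{lem:flat} gives $b\le\hat b$.

\emph{Step 2: proof of \eqref{eq:add}.} Run the two optimal strategies from the same state, and put $D=\max_j(\hat b(j)-b(j))$. If $\hat U-U>D$ and $U>b(H)$, then $\hat U>\hat b(H)$. Lemma \ref{lem:path} therefore gives $\hat U-U\le D$.

Set $\kappa_0=0$, and for $n\ge1$ let
\[
\tau_n=\inf\{t\ge\kappa_{n-1}:U(t)\ge b(H(t))\},\qquad\kappa_n=\inf\{t>\tau_n:R(t)>R(\tau_n)\}.
\]
On $\{\tau_n<\infty\}$ we have $\kappa_n>\tau_n$, because at $\tau_n$ either $U>0$ or the current regime has bounded variation. Also $P(U(\tau_n),H(\tau_n))\le1/\beta$ by \eqref{eq:uP}. By the strong Markov property, $\E[e^{-\Lambda(\kappa_n)}]\le\beta^{-n}$. In particular $\kappa_n\to\infty$.

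The measure $dR$ is carried by the disjoint intervals $[\kappa_n,\tau_{n+1}]$, $n\ge0$, on which $L$ is constant. For $t$ in the $n$th interval, Skorokhod's formula gives
\[
R(t)-R(\kappa_n-)=\sup_{\kappa_n\le s\le t}\big(X(\kappa_n-)-X(s)-U(\kappa_n-)\big)^+ .
\]
Since $\hat U\ge0$, the increment $\hat R(t)-\hat R(\kappa_n-)$ is at least the same expression with $\hat U(\kappa_n-)$ in place of $U(\kappa_n-)$. So throughout the interval, the increment of $R-\hat R$ is at most $D$ if $n\ge1$, and at most $0$ if $n=0$. Integrating by parts against the decreasing function $e^{-\Lambda}$, and using $d\hat R\ge0$ outside these intervals, we obtain
\[
I(x,i)-\hat I(x,i)\le D\sum_{n\ge1}\E[e^{-\Lambda(\kappa_n)}]\le\frac D{\beta-1}.
\]
Sharpness was shown in Section \ref{sec:sharp}. \qed

\end{document}
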